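# A Poincaré inequality for Neyman–Scott point processes, with its growth rate for the Matérn cluster process

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Poisson point process, the variance of a functional is at most the expected sum of the squared changes caused by deleting one point. This note asks by what factor this bound must be enlarged for a Neyman–Scott process with Poisson clusters of mean size at most $\mu$. We compute the optimal factor over all such processes, which is equivalent to $\mathrm e^\mu/\mu$ as $\mu\to\infty$. For the stationary Matérn cluster process in dimension $d\ge2$, with fixed radius and fixed intensity of cluster centers, we prove that the factor is instead $\exp\{(\frac12+o(1))\sqrt{\mu\log\mu}\}$. The upper bound holds for all bounded radially nonincreasing kernels. For the same Matérn process, the smallest relative mean squared error in estimating the number of cluster centers in a large cube is $\exp\{-(\frac12+o(1))\sqrt{\mu\log\mu}\}$.

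*Keywords:* Spatial point processes; Poincaré inequality; Cox processes; Cluster centers; Mecke's formula.

## 1. Introduction

Clustered point patterns are often modelled by Neyman–Scott point processes (NSPP for short), see Møller and Waagepetersen (2004). Unobserved *mothers* form a Poisson process $\mathbf C$, each mother produces a Poisson cluster, and only the union $\mathbf X$ of the clusters is recorded. Coeurjolly and Reynaud-Bouret (2019) proved a concentration inequality for the innovations of an NSPP, that is, for its centered linear functionals. They apply a Poisson inequality twice, first to $\mathbf X$ given $\mathbf C$ and then to $\mathbf C$.

We ask how much the hidden level can add to the fluctuations of an arbitrary functional $F$. Let
$$
\mathcal E(F)=\mathrm E\sum_{u\in\mathbf X}\{F(\mathbf X)-F(\mathbf X\setminus u)\}^2,
$$
and let $K$ be the smallest constant such that
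$$
\operatorname{Var}F(\mathbf X)\le K\,\mathcal E(F)\tag{1}
$$
for all square integrable $F$. The sum defining $\mathcal E(F)$ is a jackknife statistic, which can be computed without knowing the clusters. If the clusters have mean size at most $\mu$, innovations satisfy (1) with constant $1+\mu$.

For Poisson processes $K=1$ (Chen, 1985; Wu, 2000). For repulsive Gibbs processes, (1) is known under smallness conditions (Bertini et al., 2002; Kondratiev and Lytvynov, 2005); see Göbel et al. (2026) and Erbar et al. (2026) for recent developments. The closest result we know is due to Flint et al. (2019, Theorem 3.1), and it covers some temporal Cox processes. It requires a normalized conditional variance of the Papangelou intensity, integrated over the whole space, to be less than one. Our results need no smallness condition.

We first show that the worst value of $K$ over all NSPP is explicit and equivalent to $\mathrm e^\mu/\mu$. It is approached when mothers are very rare. Our main result is that, at any fixed intensity of mothers, the stationary Matérn cluster process in dimension $d\ge2$ follows neither the linear nor the exponential rate:
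$$
\log K\sim\tfrac12\sqrt{\mu\log\mu}\qquad(\mu\to\infty).
$$
The constant $\frac12$ does not depend on the dimension, the cluster radius or the intensity of mothers. In particular, it is unchanged when the clusters overlap enough to percolate.

The lower bound comes from a statistical question: how accurately can the mothers be counted from their offspring? There are several algorithms for sampling $\mathbf C$ given $\mathbf X$ (van Lieshout and Baddeley, 2002; Wang et al., 2024; van Lieshout and Lu, 2026), but we know of no result on the optimal error for large $\mu$. Dividing the number of points by $\mu$ gives a relative mean squared error $1/\mu$. For the Matérn process above, we show that the optimal error is $\exp\{-(\frac12+o(1))\sqrt{\mu\log\mu}\}$.

Section 2 fixes the model and recalls the Poisson tools we use. Section 3 states the results on $K$ and proves the upper bounds. Section 4 solves the counting problem and deduces the matching lower bound.

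## 2. Poisson point processes and NSPP

We identify a configuration $\gamma$ with its counting measure. Thus $\gamma(S)$ is its number of points in $S$ and $\gamma(g)=\sum_{c\in\gamma}g(c)$. We let $D_uF(\gamma)=F(\gamma\cup u)-F(\gamma)$, and denote the origin by $o$ and Euclidean balls by $B(c,r)$.

A Poisson process $\xi$ with $\sigma$-finite intensity measure $\alpha$, on an arbitrary space, has the following properties (Last and Penrose, 2017, Chapters 4, 18 and 19).

* *Mecke's formula.* For $h\ge0$, $\mathrm E\sum_{u\in\xi}h(\xi,u)=\int\mathrm E\,h(\xi\cup u,u)\,\alpha(\mathrm du)$.
* *Chaos expansion.* A square integrable $F(\xi)$ is an orthogonal sum $\sum_{n\ge0}F_n$, where $F_0=\mathrm EF$ and $F_n$ is the multiple Wiener–Itô integral of $\mathrm ED^nF/n!$. One has $\mathrm EF_n^2=\int(\mathrm ED^nF)^2\mathrm d\alpha^{n}/n!$ and
$$
\operatorname{Var}F\le\sum_{n\ge1}n\,\mathrm EF_n^2=\int\mathrm E(D_uF)^2\alpha(\mathrm du).\tag{2}
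$$
* *Perturbation formula.* If $F$ is bounded and $\beta$ is a finite measure, then $\frac{\mathrm d}{\mathrm ds}\mathrm E_{\alpha+s\beta}F=\int\mathrm E_{\alpha+s\beta}D_uF\,\beta(\mathrm du)$, where the subscript is the intensity measure.

Let $\mathbf C$ be a Poisson process on $\mathbb R^d$ with locally integrable intensity $\rho_{\mathbf C}$, and let $\ell$ and $k$ be nonnegative functions. An inhomogeneous NSPP is a process $\mathbf X$ which, given $\mathbf C$, is Poisson with intensity
$$
\Lambda(u)=\ell(u)\sum_{c\in\mathbf C}k(u,c).
$$
We assume that $\rho_{\mathbf X}=\mathrm E\Lambda$ is locally integrable and that
$$
\mu=\sup_c\int\ell(u)k(u,c)\,\mathrm du\in(0,\infty).
$$
For $F=\mathbf X(\varphi)$, with $\varphi$ bounded and compactly supported, we have $\mathcal E(F)=\int\varphi^2\rho_{\mathbf X}$. The Cauchy–Schwarz inequality gives the bound mentioned in the introduction:
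$$
\operatorname{Var}F=\mathcal E(F)+\int\Big(\int\varphi(u)\ell(u)k(u,c)\,\mathrm du\Big)^2\rho_{\mathbf C}(c)\,\mathrm dc\le(1+\mu)\,\mathcal E(F).
$$

By a *stationary* NSPP we mean the case $\rho_{\mathbf C}=\kappa>0$, $\ell=\mu$ and $k(u,c)=k_c(u)=k(u-c)$, where $k$ is a probability density. The Matérn cluster process corresponds to the uniform density on $B(o,R)$, and the Thomas process to an isotropic Gaussian density.

Throughout, $t=\sqrt{\mu\log\mu}$. The letter $A$ denotes a constant which depends only on $d$, $\kappa$ and $k$, and may change from line to line. Truncating $F$ does not increase $\mathcal E(F)$, so it is enough to prove (1) for bounded $F$.

## 3. Main results

We start with the worst case. Let $\lambda(\mu)$ be the unique solution in $(0,1)$ of
$$
\sum_{n\ge1}\frac{\mu^n}{n!\,(n-\lambda)}=\frac1\lambda.\tag{3}
$$
Since $\sum_{n\ge1}\mu^n/(n!\,n)\sim\mathrm e^\mu/\mu$, we have $\lambda(\mu)\to0$, and then $1/\lambda(\mu)\sim\mathrm e^\mu/\mu$, as $\mu\to\infty$.

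**Proposition 1.** *Every inhomogeneous NSPP as in Section 2 satisfies $K\le1/\lambda(\mu)$. This is optimal: for a stationary NSPP with fixed $\mu$ and $k$, $K\to1/\lambda(\mu)$ as $\kappa\to0$.*

*Proof.* Write $\lambda=\lambda(\mu)$. Let $\xi$ be a Poisson process with total mass $m\le\mu$, and let $\chi=\mathbf 1(\xi=\emptyset)$. Since $\mathrm ED^n\chi=(-1)^n\mathrm e^{-m}$, we have $\mathrm E\chi_n^2=\mathrm e^{-2m}m^n/n!$. If $f(\emptyset)=0$, then $\sum_{n\ge0}\mathrm Ef_n\chi_n=\mathrm Ef\chi=0$. By the Cauchy–Schwarz inequality and (3),
$$
f_0^2\le\sum_{n\ge1}\frac{m^n}{n!\,(n-\lambda)}\ \sum_{n\ge1}(n-\lambda)\mathrm Ef_n^2\le\frac1\lambda\sum_{n\ge1}(n-\lambda)\mathrm Ef_n^2 .
$$
By (2) and Mecke's formula, this reads
$$
\lambda\,\mathrm Ef(\xi)^2\le\mathrm E\sum_{u\in\xi}\{f(\xi)-f(\xi\setminus u)\}^2.\tag{4}
$$

The mothers marked by their clusters form a Poisson process. Let $\xi_c$ be a cluster with mother $c$, independent of $\mathbf X$. Applying (2) to the marked process, and then (4) to $f(\xi)=F(\mathbf X\cup\xi)-F(\mathbf X)$, we get
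$$
\begin{aligned}
\operatorname{Var}F&\le\int\mathrm E\{F(\mathbf X\cup\xi_c)-F(\mathbf X)\}^2\rho_{\mathbf C}(c)\,\mathrm dc\\
&\le\frac1\lambda\int\mathrm E\sum_{u\in\xi_c}\{F(\mathbf X\cup\xi_c)-F(\mathbf X\cup\xi_c\setminus u)\}^2\rho_{\mathbf C}(c)\,\mathrm dc .
\end{aligned}
$$
The last integral equals $\mathcal E(F)$ by Mecke's formula.

For $m=\mu$, (3) shows that $f=\sum_{n\ge0}\chi_n/(n-\lambda)$ vanishes at $\emptyset$ and gives equality in (4). It depends only on the number of points. After truncation we obtain a bounded $f$ on the integers, with $f(0)=0$, for which (4) is as close to equality as we wish.

Take $F=f(\mathbf X(W))$, where $W$ is a cube, and let $N_c$ be Poisson with mean $m_c=\mu\int_Wk_c$. The number of clusters meeting $W$ is Poisson with mean $\mathcal O(\kappa)$. Hence, as $\kappa\to0$,
$$
\frac{\operatorname{Var}F}{\mathcal E(F)}\to\frac{\int\mathrm Ef(N_c)^2\,\mathrm dc}{\int\mathrm E\,N_c\{f(N_c)-f(N_c-1)\}^2\,\mathrm dc}.
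$$
Each integrand has the form $m_ch(m_c)$ with $h$ continuous on $[0,\mu]$. As $W$ increases to $\mathbb R^d$, $|W|^{-1}\int m_ch(m_c)\,\mathrm dc\to\mu h(\mu)$. The ratio can therefore be made arbitrarily close to $1/\lambda$. $\square$

We now fix $\kappa$ and let $\mu$ grow.

**Theorem 2.** *Fix $d\ge1$, $\kappa>0$ and a bounded, radially nonincreasing density $k$. Let $K(\mu)$ be the optimal constant in (1) for the corresponding stationary NSPP.*

*(i) As $\mu\to\infty$, $\ \log K(\mu)\le(\frac12+o(1))\sqrt{\mu\log\mu}$.*

*(ii) For the Matérn cluster process in dimension $d\ge2$, $\ \log K(\mu)\sim\frac12\sqrt{\mu\log\mu}$.*

**Remark 3.** Here is the heuristic behind the rate. Creating an isolated cluster one point at a time costs about $\mathrm e^{\mu}$, whereas moving a cluster costs only a power of $\mu$. Gathering $j$ mothers in one place costs about $\mathrm e^{j\log j}$. One more mother can then be added there at cost $\mathrm e^{\mu/(8j)}$, the inverse overlap of the Poisson laws with means $j\mu$ and $(j+1)\mu$. The minimum of $j\log j+\mu/(8j)$ is equivalent to $t/2$.

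Relaxation through rare facilitating regions is familiar in kinetically constrained models, and Step 2 below borrows a device from Martinelli and Toninelli (2019). For the role of mean differences in Poincaré inequalities for mixtures, see Chafaï and Malrieu (2010).

Part (ii) is proved at the end of Section 4. Part (i) uses the following comparison.

**Lemma 4.** *Let $\Lambda_0\ge0$ be locally integrable and let $\Delta\ge0$ have finite integral $m$. Let $\mathrm E_s$ refer to the Poisson process with intensity $\Lambda_0+s\Delta$. For bounded $F$,*
$$
(\mathrm E_1F-\mathrm E_0F)^2\le m\,\mathrm e^m\int\Delta(u)\,\mathrm E_1(D_uF)^2\,\mathrm du.\tag{5}
$$
*If moreover $\Delta\le a\Lambda_0$ for a constant $a\le1$, then*
$$
(\mathrm E_1F-\mathrm E_0F)^2\le m\exp\Big\{\Big(\frac18+Aa\Big)\int\frac{\Delta^2}{\Lambda_0}\Big\}\int\Delta(u)\,(\mathrm E_0+\mathrm E_1)(D_uF)^2\,\mathrm du.\tag{6}
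$$

*Proof.* By the perturbation formula, the left-hand side is at most $m\int_0^1\int\Delta(u)(\mathrm E_sD_uF)^2\mathrm du\,\mathrm ds$. A Poisson process with intensity $(1-s)\Delta$ is empty with probability at least $\mathrm e^{-m}$. Hence $\mathrm P_s\le\mathrm e^m\mathrm P_1$, which gives (5).

For (6), let $b=\Delta/\Lambda_0$, with $0/0=0$. The density of $\mathrm P_s$ with respect to $\mathrm P_0$ is $p_s(\xi)=\mathrm e^{-sm}\prod_{u\in\xi}(1+sb(u))$. Since $1+p_1\ge p_1^s$, the Cauchy–Schwarz inequality gives, for bounded $h$,
$$
(\mathrm E_sh)^2\le(\mathrm E_0h^2+\mathrm E_1h^2)\ \mathrm E_0(p_s^2p_1^{-s}).
$$
Moreover
$$
\log\mathrm E_0(p_s^2p_1^{-s})=\int\Lambda_0\{(1+sb)^2(1+b)^{-s}-1-sb\}.
$$
The term in braces is $s(1-s)b^2/2+\mathcal O(b^3)$, uniformly in $s,b\in[0,1]$, and (6) follows. $\square$

*Proof of Theorem 2(i).* Let $F$ be bounded and $\mu$ large. We write $x\preceq y$ for $x\le\mu^Ay$. Define
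$$
G(\gamma)=\mathrm E(F\mid\mathbf C=\gamma),\qquad w(\gamma,c)=\mu\int k_c(u)\,\mathrm E\{(D_uF)^2\mid\mathbf C=\gamma\}\,\mathrm du,
$$
and $w(\gamma,S)=\sum_{c\in\gamma\cap S}w(\gamma,c)$. Mecke's formula, used at each of the two levels, gives
$$
\mathcal E(F)=\mathrm E\,w(\mathbf C,\mathbb R^d)=\kappa\int\mathrm E\,w(\mathbf C\cup c,c)\,\mathrm dc.\tag{7}
$$
By (2), $\mathrm E\operatorname{Var}(F\mid\mathbf C)\le\mathcal E(F)$. It remains to bound $\operatorname{Var}G(\mathbf C)$.

*Step 1: moving a mother.* The level sets $\{k>s\}$ are balls. Their radii $r_s$ satisfy $\int_0^{\|k\|_\infty}r_s^{d-1}\mathrm ds<\infty$, since $k$ is bounded and integrable. Therefore
$$
\|k_c-k_{c'}\|_1\le A\|c-c'\|.\tag{8}
$$
If $\|c-c'\|\le1/\mu$, we apply (5) twice with $\Lambda_0=\mu\sum_{y\in\gamma}k_y+\mu\min(k_c,k_{c'})$ and obtain
$$
\{G(\gamma\cup c)-G(\gamma\cup c')\}^2\le A\{w(\gamma\cup c,c)+w(\gamma\cup c',c')\}.
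$$

Tile $\mathbb R^d$ by cubes $H$ with $\kappa|H|=\mu^2$, and let $H'$ be the cube following $H$ in the first coordinate direction. Let $y,y'$ be independent and uniform on $H_1,H_2\in\{H,H'\}$. Cut the segment $[y,y']$ into $\lceil\mu\operatorname{diam}(H\cup H')\rceil$ equal parts. Each division point lies in $H_1\cup H_2$ and has density at most $2^d/|H|$. Summing along the segment gives
$$
\mathrm E_{y,y'}\{G(\gamma\cup y)-G(\gamma\cup y')\}^2\preceq\int_{H_1\cup H_2}w(\gamma\cup c,c)\,\mathrm dc.\tag{9}
$$

*Step 2: reduction to a well populated cube.* Let $\mathrm E_H$ and $\operatorname{Var}_H$ act only on the mothers in $H$. Consider the Hoeffding decomposition $G=\sum_SG_S$ over finite sets $S$ of cubes. Then $\mathrm E\operatorname{Var}_H(\mathrm E_{H'}G)$ is the sum of $\mathrm EG_S^2$ over the sets $S$ which contain $H$ but not $H'$. Every nonempty finite $S$ has this property for some $H$. Together with (2), this gives
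$$
\operatorname{Var}G\le\sum_H\mathrm E\operatorname{Var}_H(\mathrm E_{H'}G)\le\sum_H\kappa\int_H\mathrm E(\mathrm E_{H'}D_cG)^2\,\mathrm dc.\tag{10}
$$

Fix $H$ and the mothers outside $H'$. Let $\pi_n=\mathrm P(\mathbf C(H')=n)$, and let $\mathrm E^{(n)}$ denote expectation with $n$ independent uniform mothers in $H'$. Write $\bar G_n$ and $v_n$ for the corresponding mean and variance of $G$, and let $w_n=\mathrm E^{(n)}w(\mathbf C,H')$.

Let $I=[\mu^2/2,2\mu^2]$, so that $\sum_{n\notin I}\pi_n\le2\mathrm e^{-\mu^2/8}$. By (5),
$$
\Big(\sum_{n\notin I}\pi_n\mathrm E^{(n)}D_cG\Big)^2\le2\mathrm e^{-\mu^2/8}\,\mu\mathrm e^{\mu}\,\mathrm E_{H'}w(\mathbf C\cup c,c)\le\mathrm E_{H'}w(\mathbf C\cup c,c).
$$
For $n\in I$ and $y$ uniform on $H'$, we write
$$
\mathrm E^{(n)}D_cG=\mathrm E^{(n)}\mathrm E_y\{G(\mathbf C\cup c)-G(\mathbf C\cup y)\}+\bar G_{n+1}-\bar G_n.
$$
Using (9), we arrive at
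$$
\kappa\int_H(\mathrm E_{H'}D_cG)^2\mathrm dc\preceq\int_{H\cup H'}\mathrm E_{H'}w(\mathbf C\cup c,c)\,\mathrm dc+\sum_{n\in I}\pi_n(\bar G_{n+1}-\bar G_n)^2.\tag{11}
$$
The Efron–Stein inequality and (9), with $H_1=H_2=H'$, also give
$$
v_n\preceq n\int_{H'}\mathrm E^{(n-1)}w(\mathbf C\cup c,c)\,\mathrm dc=|H'|\,w_n\preceq w_n.\tag{12}
$$

*Step 3: adding a mother among $j$ others.* Fix a small $\delta>0$, and let $j$ be a multiple of $2d$ with $j\sim\frac12\sqrt{\mu/\log\mu}$. Let $c_0$ be the center of $H'$ and $(e_i)$ the canonical basis.

For $n\in I$, draw $n+1$ independent uniform points in $H'$. The first $n$ are the points of $\mathbf C\cap H'$, and we call the last one $c$. Let $\mathcal A$ be the event that each of the $2d$ balls $B(c_0\pm\delta e_i,\delta^2)$ contains exactly $j/(2d)$ of the first $n$ points. Let $\mathcal A'=\mathcal A\cap\{c\in B(c_0,\delta^2)\}$. With $p=|B(o,\delta^2)|/|H'|$, the product $np$ stays between two positive constants depending on $\delta$, so
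$$
\mathrm P(\mathcal A')=\frac{n!\ p^{j+1}(1-2dp)^{n-j}}{(n-j)!\,\{(j/2d)!\}^{2d}}\ge\exp\{-j\log j-\mathcal O(j)\}.\tag{13}
$$

On $\mathcal A'$, let $\bar k$ be the average of $k_y$ over the $j$ points $y$ in the $2d$ balls. We claim that $k_c\le A\bar k$. Fix $r>0$ with $k(re_1)>0$.

* If $\|u-c\|\le r/2$, then $\bar k(u)\ge k(re_1)$, and $k$ is bounded.
* If $\|u-c\|>r/2$, choose $e=\pm e_i$ with $e\cdot(u-c)\ge\|u-c\|/\sqrt d$. For $y\in B(c_0+\delta e,\delta^2)$ and $\delta$ small enough,
$$
\|u-y\|^2\le\|u-c\|^2-2(\delta/\sqrt d-2\delta^2)\|u-c\|+4\delta^2\le\|u-c\|^2 .
$$
Thus $\bar k(u)\ge k_c(u)/(2d)$.

This proves the claim. By (8), it follows that
$$
\int k_c^2/\bar k=1+\int(k_c/\bar k)(k_c-\bar k)\le1+A\delta.
$$
We apply (6) with $\Delta=\mu k_c$, $\Lambda_0=\Lambda\ge\mu j\bar k$ and $a=A/j$. Since $k_c\le A\bar k$ also implies $w(\mathbf C,c)\le A\,w(\mathbf C,H')$, we obtain on $\mathcal A'$
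$$
(D_cG)^2\preceq\exp\Big\{(1+A\delta+o(1))\frac{\mu}{8j}\Big\}\,\{w(\mathbf C,H')+w(\mathbf C\cup c,c)\}.\tag{14}
$$

Conditioning on an event of probability $q$ changes the mean of a variable with variance $v$ by at most $\sqrt{v/q}$. Hence
$$
(\bar G_{n+1}-\bar G_n)^2\le\frac{3v_{n+1}}{\mathrm P(\mathcal A')}+\frac{3v_n}{\mathrm P(\mathcal A)}+3\,\mathrm E\{(D_cG)^2\mid\mathcal A'\}.
$$
Both $j\log j$ and $\mu/(8j)$ are equivalent to $t/4$. So (12)–(14) give, uniformly in $n\in I$,
$$
(\bar G_{n+1}-\bar G_n)^2\le\mathrm e^{(1/2+A\delta+o(1))t}\,(w_n+w_{n+1}).
$$
Since $\pi_n\le3\pi_{n+1}$ on $I$, we have $\sum_{n\in I}\pi_n(w_n+w_{n+1})\le4\,\mathrm E_{H'}w(\mathbf C,H')$. Inserting this in (11) and (10), and using (7), yields
$$
\operatorname{Var}G\le\mathrm e^{(1/2+A\delta+o(1))t}\,\mathcal E(F),
$$
where the $o(1)$ does not depend on $F$. As $\delta$ is arbitrary, (i) follows. $\square$

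## 4. Counting the mothers

Let $W_n=[-n,n]^d$. The smallest asymptotic relative mean squared error with which $\mathbf C(W_n)$ can be estimated from $\mathbf X\cap W_n$, the model being known, is
$$
V(\mu)=\limsup_{n\to\infty}\frac{\mathrm E\operatorname{Var}\{\mathbf C(W_n)\mid\mathbf X\cap W_n\}}{\kappa|W_n|}.
$$

**Theorem 5.** *For the stationary Matérn cluster process in dimension $d\ge2$, with $\kappa$ and $R$ fixed,*
$$
\log V(\mu)\sim-\tfrac12\sqrt{\mu\log\mu}\qquad(\mu\to\infty).
$$

The link with Section 3 is a thinning argument. It is similar in spirit to the comparisons between Dirichlet forms and conditional variances in Chen and Eldan (2022).

**Lemma 6.** *For any stationary NSPP and any square integrable $\Phi=\Phi(\mathbf C)$,*
$$
\operatorname{Var}\Phi\le\{2+\mu K(\mu+1)\}\,\mathrm E\operatorname{Var}(\Phi\mid\mathbf X).
$$

*Proof.* Realize $\mathbf X$ as an independent thinning, with retention probability $p=\mu/(\mu+1)$, of an NSPP $\mathbf X'$ with the same mothers and mean cluster size $\mu+1$. Let
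$$
f(\mathbf X)=\mathrm E(\Phi\mid\mathbf X),\qquad F(\mathbf X')=\mathrm E(f\mid\mathbf X'),\qquad r=\mathrm E(\Phi-f)^2.
$$
Given $\mathbf X'$, the thinning is independent of $\mathbf C$. Hence $\mathrm E\operatorname{Var}(f\mid\mathbf X')=\mathrm E\operatorname{Var}(f\mid\mathbf X',\mathbf C)\le r$.

Given $\mathbf X'$, the variables $\{\mathbf 1(u\in\mathbf X)-p\}/\sqrt{p(1-p)}$, $u\in\mathbf X'$, are orthonormal. The coefficient of $f$ on the one indexed by $u$ is $\sqrt{(1-p)/p}\,\{F(\mathbf X')-F(\mathbf X'\setminus u)\}$. Bessel's inequality gives $\mathcal E(F)\le\mu r$, where $\mathcal E$ refers to $\mathbf X'$. Finally,
$$
\operatorname{Var}\Phi=r+\mathrm E\operatorname{Var}(f\mid\mathbf X')+\operatorname{Var}F\le2r+K(\mu+1)\,\mu r.\qquad\square
$$

It remains to construct a good estimator. We locate the mothers in regions where they are few, cut space into pieces whose boundaries avoid them, and round the estimated content of each piece to an integer.

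From now on, $\mathbf X$ is a Matérn process and $d\ge2$. We rescale space so that $|B(o,R)|=1$. Let $\nu_\gamma(u)=\gamma(B(u,R))$ and $\nu=\nu_{\mathbf C}$, so that $\Lambda=\mu\nu$. For a site $z\in\mathbb Z^d$, let $Q_z=10R\,(z+[0,1)^d)$ be its cell. Distances between sites are measured in the supremum norm $|\cdot|$, and $Q_z^r$ is the union of the cells $Q_{z'}$ with $|z'-z|\le r$. Configurations may have multiple points.

**Lemma 7.** *For each integer $M\ge1$ there is a constant $A_M$ with the following property. Suppose that $\gamma$ and $\gamma'$ each have at most $M$ points in $Q_z^2$. If $g$ is $1$-Lipschitz, bounded by $1$ in absolute value, and zero outside $Q_z^1$, then*
$$
|\gamma(g)-\gamma'(g)|\le A_M\int_{Q_z^2}|\nu_\gamma-\nu_{\gamma'}|.
$$

*Proof.* Let $\eta$ be any number larger than the integral. Let $\theta$ be uniform on the unit sphere, whose area we denote by $\sigma$, and put $a=\sigma(R/2)^{d-1}/2$. Since $d\ge2$, the law of $\theta\cdot e_1$ has no atom. We can thus choose $L\ge2$ such that it gives mass at most $1/(4M)$ to every interval of length $6/L$.

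The points of $\gamma$ and $\gamma'$ in $Q_z^2$ determine at most $2M^2$ distances. So for one of the values $\delta=L^i\eta/a$, $0\le i\le2M^2$, none of these distances lies in $(\delta,L\delta]$. If $\delta>R/4$, then $\eta$ is bounded below in terms of $M$, and the trivial bound $2M$ suffices. Otherwise, we group the points into classes of diameter at most $\delta$, at mutual distances larger than $L\delta$.

Suppose that a class $\Gamma$ contains a point $c_0\in Q_z^1$ and that $\gamma(\Gamma)\ne\gamma'(\Gamma)$. For $s\in(\delta,2\delta)$, let $u_\pm=c_0+(R\pm s)\theta\in Q_z^2$. Every ball $B(c,R)$ with $c\in\Gamma$ contains $u_-$ but not $u_+$.

Let $c=c_0+v$ be any other point whose ball contains exactly one of $u_\pm$. Then $c\in Q_z^2$, so $\|v\|>L\delta$. Moreover $|\,\|R\theta-v\|-R\,|\le2\delta$, whence
$$
\big|\,\|v\|^2-2R\,\theta\cdot v\,\big|\le6R\delta .
$$
This confines $\theta\cdot v/\|v\|$ to an interval of length at most $6/L$ which does not depend on $s$.

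For at least half of the directions $\theta$, there is therefore no such point, and $|\nu_\gamma-\nu_{\gamma'}|\ge1$ at $u_-$ or at $u_+$ for every $s$. In polar coordinates, the integral is then at least $a\delta\ge\eta$, a contradiction.

So every class meeting $Q_z^1$ has the same mass under $\gamma$ and $\gamma'$, and $|\gamma(g)-\gamma'(g)|\le M\delta\le ML^{2M^2}\eta/a$. $\square$

Fix $\varepsilon\in(0,1/16)$. In what follows, $\mu$ is large in terms of $\varepsilon$. Set
$$
m_*=\mu^{1/2-\varepsilon},\qquad m_z=1+2\,\mathbf X(Q_z^4)/\mu .
$$
Among the configurations with at most $m_z$ points on the grid $Q_z^3\cap10R\lceil\mu\rceil^{-2}\mathbb Z^d$, let $\hat{\mathbf C}_z$ minimize the least-squares contrast
$$
\int_{Q_z^2}\nu_\gamma^2-\frac2\mu\sum_{u\in\mathbf X\cap Q_z^2}\nu_\gamma(u),
$$
with a translation invariant rule for ties. Write $\hat\nu_z=\nu_{\hat{\mathbf C}_z}$ and $\eta_z=\int_{Q_z^2}|\hat\nu_z-\nu|$.

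**Lemma 8.** *There is a stationary family of variables $Y_z\ge m_z$, where $Y_z$ depends only on the mothers in $Q_z^5$ and their offspring, such that $\mathrm E\,\mathrm e^{Y_z/2}\le A$ and*
$$
\eta_z\le A\mu^{-1/2-\varepsilon}(\log\mu)\,Y_z\qquad\text{whenever }\mathbf C(Q_z^3)\le m_z\le m_*.
$$

*Proof.* We use the usual weighted union bound for minimum contrast estimators (Barron et al., 1999). All functions are restricted to $Q_z^2$. Let $J(h)=\mathbf X(h)-\mu\int h\nu$ be the innovation of $\mathbf X$ given $\mathbf C$.

Suppose that $\mathbf C(Q_z^3)\le m_*$. Rounding the mothers in $Q_z^3$ down to the grid gives a configuration whose function $\bar\nu$ satisfies $\|\bar\nu-\nu\|_2^2\le Am_*^2\mu^{-2}\le A/\mu$. For a grid configuration $\gamma$ with $|\gamma|\le m_*$ points, put $h_\gamma=\nu_\gamma-\bar\nu$, and let $\tau=1/(8m_*)$. Since $|h_\gamma|\le m_*$ and $\nu\le m_*$,
$$
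\log\mathrm E(\mathrm e^{\tau J(h_\gamma)}\mid\mathbf C)=\mu\int\nu\,(\mathrm e^{\tau h_\gamma}-1-\tau h_\gamma)\le\tau\mu\|h_\gamma\|_2^2/8.
$$
Let $q\le\mu^A$ be the number of grid points, and define
$$
Z=1+\sum_{|\gamma|\le m_*}q^{-2|\gamma|}\exp\{\tau J(h_\gamma)-\tau\mu\|h_\gamma\|_2^2/8\}.
$$
If $\mathbf C(Q_z^3)>m_*$, put $Z=1$. Then $\mathrm EZ\le3$.

Given $\mathbf C$, the count $\mathbf X(Q_z^4)$ is Poisson with mean at most $\mu\mathbf C(Q_z^5)$. Hence $\mathrm E\,\mathrm e^{m_z}\le\mathrm e\,\mathrm E\exp\{\mathrm e^2\mathbf C(Q_z^5)\}\le A$. So $Y_z=m_z+\log Z$ satisfies the moment bound.

If $\mathbf C(Q_z^3)\le m_z\le m_*$, the rounded configuration is a competitor in the minimization. Thus
$$
\begin{aligned}
\|\hat\nu_z-\nu\|_2^2&\le\|\bar\nu-\nu\|_2^2+\frac2\mu J(\hat\nu_z-\bar\nu)\\
&\le\|\bar\nu-\nu\|_2^2+\frac14\|\hat\nu_z-\bar\nu\|_2^2+\frac{16m_*}{\mu}(\log Z+2m_z\log q).
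\end{aligned}
$$
We use $\|\hat\nu_z-\bar\nu\|_2^2\le2\|\hat\nu_z-\nu\|_2^2+2\|\bar\nu-\nu\|_2^2$ and rearrange. Since $\hat\nu_z-\nu$ is integer valued, $\eta_z\le\|\hat\nu_z-\nu\|_2^2$, and the result follows. $\square$

*Proof of Theorem 5.* Lemma 6 and Theorem 2(i) give $\log V(\mu)\ge-(\frac12+o(1))t$. We prove the reverse inequality.

*Step 1: blocks.* Call a site $z$ *crowded* if $m_z>M$. Let $\mathcal S$ be the set of sites within distance $1$ of a crowded site. The *blocks* are the connected components of $\mathcal S$, for the adjacency $|z-z'|=1$, and the singletons outside $\mathcal S$. A block is *small* if it has at most $t$ sites.

By Lemma 8, $\mathrm P(z\in\mathcal S)\le A\mathrm e^{-M/2}$, and these events are independent for sites at mutual distances at least $13$. There are at most $A^i$ connected sets of $i$ sites containing $o$, and each contains at least $13^{-d}i$ sites at such distances. We can therefore fix the integer $M$, independently of $\mu$ and $\varepsilon$, so that the block of $o$ is small with probability at least $1-\mathrm e^{-t}$.

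*Step 2: a good event.* Let $\mathcal W=\{z:|z|\le\mu\}$, and let $\mathcal G$ be the event on which

* (a) the block of $o$ is small;
* (b) $\mathbf C(Q_z^3)\le m_z$ for all $z\in\mathcal W$;
* (c) $\sum_{z\in S}Y_z\le t\log^2\mu$ for every $S\subset\mathcal W$ with at most $3^dt$ sites;
* (d) $|\mathbf X(U)/\mu-\int_U\nu|\le\frac12-\varepsilon$ for every union $U$ of at most $\mu^{2\varepsilon}$ cells indexed by $\mathcal W$.

We claim that
$$
\mathrm P(\mathcal G^c)\le\mathrm e^{-(1/2-6\varepsilon)t}.\tag{15}
$$
Given $\mathbf C$, the count $\mathbf X(Q_z^4)$ is Poisson with mean at least $\mu\mathbf C(Q_z^3)$. So (b) fails with probability at most $A\mu^d\mathrm e^{-\mu/8}$.

Hölder's inequality over the residue classes modulo $11$ gives $\mathrm E\exp(\frac12 11^{-d}\sum_{z\in S}Y_z)\le A^{|S|}$. There are at most $\mathrm e^{At\log\mu}$ sets $S$ in (c), so (c) fails with probability at most $\mathrm e^{-t}$.

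The dominant term comes from (d). Fix $U$ and put $x=\frac12-\varepsilon$. The number $N$ of mothers within distance $R$ of $U$ is Poisson with mean at most $A\mu^{2\varepsilon}$, and $\int_U\nu\le N$. By Bernstein's inequality for the Poisson law, (d) fails for $U$ with probability at most
$$
2\sum_{i\ge1}\mathrm P(N=i-1)\exp\{-x^2\mu/(2i)\}.
$$
For $i\ge m_*$,
$$
\mathrm P(N\ge i-1)\le\{A\mu^{2\varepsilon}/(i-1)\}^{i-1}\le\exp\{-(\tfrac12-4\varepsilon)\,i\log\mu\}.
$$
The terms with $i<m_*$ or $i>\mu$ thus contribute at most $\mathrm e^{-t}$ in total. For the remaining terms we use
$$
(\tfrac12-4\varepsilon)\,i\log\mu+\frac{x^2\mu}{2i}\ge x\sqrt{1-8\varepsilon}\ t\ge(\tfrac12-5\varepsilon)t.
$$
There are at most $\exp(A\mu^{2\varepsilon}\log\mu)=\mathrm e^{o(t)}$ sets $U$, which proves (15).

*Step 3: a partition of unity.* Let $\delta=R/(3M+3)$, and consider the $M+1$ disjoint layers
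$$
\{u:\ 3i\delta<\operatorname{dist}(u,Q_z)<3(i+1)\delta\},\qquad0\le i\le M.
$$
If $z$ is not crowded, select the first layer containing no point of $\hat{\mathbf C}_z$. If $z$ is crowded, select $i=0$. Let $\zeta_z$ equal $1$ at distance at most $(3i+1)\delta$ from $Q_z$, equal $0$ at distance at least $(3i+2)\delta$, and be affine in the distance in between. Using the lexicographic order, put
$$
g_z=\zeta_z\prod_{z'<z}(1-\zeta_{z'}).
$$
These functions sum to one and are $A$-Lipschitz, and $g_z$ is supported within distance $R$ of $Q_z$.

For a small block $\mathcal B$, let
$$
g_{\mathcal B}=\sum_{z\in\mathcal B}g_z,\qquad f_{\mathcal B}(u)=\sum_{z\in\mathcal B}|B(u,R)\cap Q_z|.
$$
Both are $A$-Lipschitz with values in $[0,1]$. All neighbours of a crowded site belong to its block. Consequently,
$$
g_{\mathcal B}(u)=f_{\mathcal B}(u)=\mathbf 1(z\in\mathcal B)\quad\text{if $z$ is crowded and }\operatorname{dist}(u,Q_z)\le R.\tag{16}
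$$
Let $\mathcal B^+$ be the set of sites within distance $1$ of $\mathcal B$. By (16), $g_z(g_{\mathcal B}-f_{\mathcal B})$ vanishes unless $z$ is an uncrowded site of $\mathcal B^+$. Since $\mathbf C(f_{\mathcal B})=\sum_{z\in\mathcal B}\int_{Q_z}\nu$, we get
$$
\mathbf C(g_{\mathcal B})=\sum_{z\in\mathcal B}\int_{Q_z}\nu+\sum_{z\in\mathcal B^+,\ m_z\le M}\mathbf C\big(g_z(g_{\mathcal B}-f_{\mathcal B})\big).\tag{17}
$$
Let $U_{\mathcal B}$ be the union of the cells $Q_z$ with $z\in\mathcal B$ and $m_z>m_*$. We define $\hat N_{\mathcal B}$ as the nearest integer to
$$
\frac{\mathbf X(U_{\mathcal B})}{\mu}+\sum_{z\in\mathcal B,\ m_z\le m_*}\int_{Q_z}\hat\nu_z+\sum_{z\in\mathcal B^+,\ m_z\le M}\hat{\mathbf C}_z\big(g_z(g_{\mathcal B}-f_{\mathcal B})\big).\tag{18}
$$

*Step 4: the estimate is exact on $\mathcal G$.* Assume $\mathcal G$, and let $\mathcal B$ be the block of $o$. Then $\mathcal B^+\subset\mathcal W$ has at most $3^dt$ sites. By (b), (c) and Lemma 8,
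$$
\sum_{z\in\mathcal B^+,\ m_z\le m_*}\eta_z\le A\mu^{-1/2-\varepsilon}\,t\log^3\mu=o(1).\tag{19}
$$

Let $z\in\mathcal B^+$ be uncrowded. By (b), Lemma 7 applies to $\mathbf C$ and $\hat{\mathbf C}_z$. Take a $\delta^{-1}$-Lipschitz function with values in $[0,1]$, equal to $1$ on $\{0<\zeta_z<1\}$ and to $0$ outside the selected layer. It vanishes on $\hat{\mathbf C}_z$, so
$$
\mathbf C(\{0<\zeta_z<1\})\le A\eta_z<1.
$$
Thus $\zeta_z\in\{0,1\}$ at every mother.

Now let $c$ be a mother with $g_{\mathcal B}(c)>0$. If $c$ is within distance $R$ of a crowded cell, then $g_{\mathcal B}(c)=1$ by (16). Otherwise, every $z$ with $\zeta_z(c)\ne0$ is an uncrowded site of $\mathcal B^+$, and again $g_{\mathcal B}(c)=1$. Hence $\mathbf C(g_{\mathcal B})$ is an integer.

By (c), $U_{\mathcal B}$ consists of at most $t\log^2\mu/m_*\le\mu^{2\varepsilon}$ cells. By (d), (19) and Lemma 7, the quantities (17) and (18) differ by at most $\frac12-\varepsilon+o(1)<\frac12$. Therefore $\hat N_{\mathcal B}=\mathbf C(g_{\mathcal B})$.

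*Step 5: summing over the window.* If the block $\mathcal B$ of $z$ is small, put $h_z=g_{\mathcal B}/|\mathcal B|$ and $\hat N_z=\hat N_{\mathcal B}/|\mathcal B|$. Otherwise put $h_z=g_z$ and $\hat N_z=0$. The $h_z$ again form a partition of unity. Both $h_z$ and $\hat N_z$ are determined by the points of $\mathbf X$ in $Q_z^{\lceil t\rceil+10}$, and this set contains the support of $h_z$.

The errors $T_z=\mathbf C(h_z)-\hat N_z$ form a stationary family with range of dependence at most $At$. By Step 4, $T_o=0$ on $\mathcal G$. We always have
$$
|T_o|\le1+A\sum_{z\in\mathcal W}\{m_z+\mathbf C(Q_z)\},
$$
and every $L^p$ norm of this bound, $p<\infty$, is $\mathcal O(\mu^d)$. Hölder's inequality and (15) give $\mathrm ET_o^2\le\mathrm e^{-(1/2-7\varepsilon)t}$.

Let $I_n=\{z:Q_z^{\lceil t\rceil+10}\subset W_n\}$. Then $\sum_{z\in I_n}\hat N_z$ is a function of $\mathbf X\cap W_n$, and
$$
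\mathbf C(W_n)-\sum_{z\in I_n}\hat N_z=\sum_{z\in I_n}T_z+\mathbf C\Big(\mathbf 1_{W_n}-\sum_{z\in I_n}h_z\Big).
$$
The first term on the right has variance at most $A|W_n|\,t^d\,\mathrm ET_o^2$.

The function in the second term is bounded by $1$ and vanishes at distance more than $At$ from the boundary of $W_n$. Splitting it over cells gives, for fixed $\mu$, a sum of $\mathcal O(n^{d-1})$ variables with bounded second moments and finite range of dependence. Its variance is therefore $o(|W_n|)$.

Finally, $\mathrm E\operatorname{Var}\{\mathbf C(W_n)\mid\mathbf X\cap W_n\}$ is at most the variance of the left-hand side. Hence $V(\mu)\le\mathrm e^{-(1/2-8\varepsilon)t}$ for large $\mu$, and $\varepsilon$ is arbitrary. $\square$

*Proof of Theorem 2(ii).* Lemma 6 with $\Phi=\mathbf C(W_n)$ gives $2+\mu K(\mu+1)\ge1/V(\mu)$. By Theorem 5, $\log K(\mu+1)\ge(\frac12-o(1))t$, which matches part (i). $\square$

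**Remark 9.** Under the assumptions of Theorem 2(i), Lemma 6 shows that no square integrable functional of the mothers can be estimated with relative mean squared error below $\exp\{-(\frac12+o(1))\sqrt{\mu\log\mu}\}$, uniformly in the functional. This includes the Thomas process. Our estimator uses the sharp boundary of the Matérn kernel and the fact that $\Lambda/\mu$ is integer valued. We do not claim that the rate is attained for other kernels, or for $d=1$.
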